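\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Legendre equivalences of Boltzmann machines by log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Genovese and Tantari related the free energies of Boltzmann machines with spherical and with Gaussian priors by Legendre transforms. We give a short proof, which covers fully visible and restricted machines at all temperatures in one argument. Integrating out two coordinates per layer turns the spherical partition function into a marginal of a log-concave function, and the rest is Laplace's method and a Gaussian integral. Two of the inverse transforms fail at large radii as originally stated, and we determine exactly where they hold.
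\end{abstract}

\pagestyle{plain}
\maketitle

\section{Introduction}

A Boltzmann machine is a Gibbs distribution built from a quadratic energy and a prior on the units. For real-valued units one may fix the norm of each layer, which gives a spherical prior, or penalise it, which gives a Gaussian one. Genovese and Tantari \cite{GT} showed that the two choices are linked by a Legendre transform, both for the Hopfield model (HM) and for the restricted Boltzmann machine (RBM).

The work in this theorem lies in the spherical models: their free energies must converge, and must be concave in the squared radii once the entropy of the spheres is added. The delicate regime is low temperature, where the norm condenses on the top of the spectrum. The existing approaches compute the limit first. We prove the concavity first, by an argument that is the same at every temperature, and obtain from it both the limit and the duality.

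\subsection{Set up}

Let $N=N_1+N_2\to\infty$ with $N_1/N\to\alpha\in(0,1)$, and put $\alpha_1:=\alpha$, $\alpha_2:=1-\alpha$. The weights $\xi_{ij}$ are i.i.d., centred, sub-Gaussian and of variance one. They form an $N_1\times N_2$ matrix $\Xi$, and $W:=\Xi\Xi^T/N_2$. The following hold almost surely.

\begin{itemize}
\item[\bf P1)] The empirical spectral measure of $W$ converges weakly to the Marchenko--Pastur law $\rho_{MP}$ of ratio $\alpha/(1-\alpha)$.
\item[\bf P2)] The largest eigenvalue of $W$ converges to $\lambda_+:=(1+\sqrt{\alpha/(1-\alpha)})^2$.
\item[\bf P3)] $\max_i|W_{ii}-1|\to0$.
\end{itemize}

The first two are classical \cite{BS}, and {\bf P2)} is all that we need of the tail bound assumed in \cite{GT}. The third follows from Bernstein's inequality, a union bound and the Borel--Cantelli lemma. We fix a realisation with these three properties, so that everything below is deterministic.

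For $x\in\R^{N_1}$ and $y\in\R^{N_2}$ the energies are
\[
H^{HM}(x):=-\frac1N\sum_{j=1}^{N_2}\sum_{i<l}\xi_{ij}\xi_{lj}x_ix_l,\qquad
H^{RBM}(x,y):=-\frac1{\sqrt N}\langle x,\Xi y\rangle .
\]
We write $k$ for the number of layers: $k=1$ for the HM and $k=2$ for the RBM. On $\R^n$, let $\sigma_{n,R}$ be the uniform probability on the sphere of radius $R\sqrt n$, and let $\gamma_{n,\theta}$ be the centred Gaussian law with covariance $\theta\mathbb I$. Given a continuous $r:[0,\infty)^k\to\R$ with $r(R)/\|R\|^2\to\infty$ as $\|R\|\to\infty$, the regularised priors are
\begin{align*}
\rho(dx)&:=e^{-N_1r(\|x\|/\sqrt{N_1})}\,\gamma_{N_1,\theta}(dx),\\
\rho^2(dx\,dy)&:=e^{-\sqrt{N_1N_2}\,r(\|x\|/\sqrt{N_1},\,\|y\|/\sqrt{N_2})}\,\gamma_{N_1,\theta_1}(dx)\,\gamma_{N_2,\theta_2}(dy).
\end{align*}
The growth conditions of \cite{GT} imply ours. Continuity of $r$ is used there as well. Some such assumption is needed, since lowering $r$ at one point can change the suprema below without changing the prior.

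The free energy of a prior $\nu$ at inverse temperature $\beta>0$ is $\lim_N\frac1N\log\int e^{-\beta H}d\nu$. For the HM we denote it by $A_\sigma(R)$ or $A_\rho(\theta)$. For the RBM we write $A_{\sigma\sigma}(R_1,R_2)$, $A_{\sigma,\gamma}(\theta,R_2)$ and $A_{\rho^2}(\theta_1,\theta_2)$, the second referring to the prior $\gamma_{N_1,\theta}\otimes\sigma_{N_2,R_2}$.

\subsection{Main result and organisation of the paper}

The idea is the following. If two coordinates of a uniform point on a sphere are deleted, the others are uniform on a ball, which is a convex set. We delete the two top eigendirections of the interaction. The norm that the other coordinates leave unused then sits in these directions at the best possible energy. This shifts the quadratic form by its top eigenvalue and makes it concave. By Pr\'ekopa's theorem the concavity survives integration over the ball.

To state the result, put
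\[
I_\theta(R):=\frac{R^2}{2\theta}-\log R+\frac12(\log\theta-1),\qquad
\mathcal I_\theta(R):=\alpha I_{\theta_1}(R_1)+(1-\alpha)I_{\theta_2}(R_2),
\]
where $\theta$ and $R$ are pairs in the second expression. We call $R$ \emph{selected} if it attains the supremum in \eqref{eq:1} (for the HM) or in \eqref{eq:3} (for the RBM) for some variances in $(0,\infty]$. An infinite variance means that the terms containing it are left out.

\begin{theorem}\label{th:main}
The five free energies exist and do not depend on the realisation. They are related as follows.
\begin{itemize}
\item[i)] $HM_\sigma\leftrightarrow HM_\rho$: for all $\theta>0$,
\begin{equation}\label{eq:1}
A_\rho(\theta)=\sup_{R>0}\big(A_\sigma(R)-\alpha I_\theta(R)-\alpha r(R)\big),
\end{equation}
and, if and only if $R$ is selected,
\begin{equation}\label{eq:1d}
A_\sigma(R)=\inf_{\theta>0}\big(A_\rho(\theta)+\alpha I_\theta(R)+\alpha r(R)\big).
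\end{equation}
\item[ii)] $RBM_{\sigma\sigma}\leftrightarrow RBM_{\sigma,\gamma}$: for all $\theta,R_1,R_2>0$,
\begin{align}
A_{\sigma,\gamma}(\theta,R_2)&=\sup_{R_1>0}\big(A_{\sigma\sigma}(R_1,R_2)-\alpha I_\theta(R_1)\big),\label{eq:2}\\
A_{\sigma\sigma}(R_1,R_2)&=\inf_{\theta>0}\big(A_{\sigma,\gamma}(\theta,R_2)+\alpha I_\theta(R_1)\big).\label{eq:2d}
\end{align}
\item[iii)] $RBM_{\sigma\sigma}\leftrightarrow RBM_{\rho^2}$: for all $\theta_1,\theta_2>0$,
\begin{equation}\label{eq:3}
A_{\rho^2}(\theta)=\sup_{R_1,R_2>0}\big(A_{\sigma\sigma}(R)-\mathcal I_\theta(R)-\sqrt{\alpha(1-\alpha)}\,r(R)\big),
\end{equation}
and, if and only if $R$ is selected,
\begin{equation}\label{eq:3d}
A_{\sigma\sigma}(R)=\inf_{\theta_1,\theta_2>0}\big(A_{\rho^2}(\theta)+\mathcal I_\theta(R)+\sqrt{\alpha(1-\alpha)}\,r(R)\big).
\end{equation}
\end{itemize}
Whatever $r$ is, $R$ is not selected when all its components are large enough.
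\end{theorem}

These are the six formulas of \cite[Theorem 1.1]{GT}. There, however, \eqref{eq:1d} and \eqref{eq:3d} are asserted with no condition on $R$. By the last sentence of the theorem, they are false in that form for every admissible $r$. The reason is that a positive variance can only pull the radius inwards from where the regulariser would put it. Our condition is necessary and sufficient, so no more can be proved about these two formulas. Proposition \ref{prop:all} gives two modified inversions which hold at every radius.

Section \ref{sec:sph} proves the concavity and computes the spherical free energies. Section \ref{sec:leg} deduces Theorem \ref{th:main}. No result of \cite{GT} is used.

\subsection{Related literature}

The comparison of spherical and Gaussian models goes back to Berlin and Kac \cite{BK}. It was carried out for the Sherrington--Kirkpatrick energy in \cite{GT15}, and for the present models in \cite{GT}. The proof in \cite{GT} thickens the spheres into shells and estimates the Gaussian mass outside them, separately for the two machines. It then needs annealed bounds, tail estimates and a slicing of the prior. We keep from \cite{GT} the use of polar coordinates and Laplace's method, which is presented there as a heuristic. Local uniform convergence in the radius is enough to justify it, as is also noted in \cite{CCM} for Ising visible units.

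The spherical limits themselves are known. For one layer they are the rank-one spherical integrals of Guionnet and Ma\"ida \cite{GM}, who treat the low temperature regime by a separate argument. For two layers, small $\beta$ is covered by Benaych-Georges \cite{BG} and by Auffinger and Chen \cite{AC}. Baik and Lee \cite{BL} reach all non-critical $\beta$, together with the fluctuations, using a double contour integral and eigenvalue rigidity. General multi-species spherical models with Gaussian disorder were recently solved by Chen and Mourrat \cite{CM}. We use none of these results.

Our ingredients also have precedents. Condensation on the top eigenvector is the picture of \cite{BK,KTJ}. Shifting a quadratic form by its extreme eigenvalue is the hidden convexity of the trust-region problem \cite{BT,HK}. Chen and El Alaoui \cite{CE} apply Pr\'ekopa's theorem to a projected sphere to get log-concavity in the squared radius, in a model of interpolators. Supporting hyperplanes as a criterion for the equivalence of ensembles come from \cite{EHT}. To our knowledge, what is new here is Lemma \ref{lem:concave}, which combines these ideas for a non-concave energy on one or two spheres, and the proof that it yields.

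\section{Free energy of spherical models}\label{sec:sph}

We prove the following two formulas together.

\begin{theorem}\label{th:HM}
With $c:=\beta(1-\alpha)(\lambda_+-1)$ and $D:=(c,\infty)$,
\[
A_\sigma(R)=\inf_{a\in D}\Big(G(a)+\alpha\Big(\frac{aR^2}2-\log R-\frac12\Big)\Big),
\]
where $G(a):=-\frac\alpha2\int\log\big(a-\beta(1-\alpha)(\lambda-1)\big)\rho_{MP}(d\lambda)$.
\end{theorem}

\begin{theorem}\label{th:RBM}
With $c:=\beta\sqrt{(1-\alpha)\lambda_+}$ and $D:=\{a\in(0,\infty)^2:a_1a_2>c^2\}$,
\[
A_{\sigma\sigma}(R_1,R_2)=\inf_{a\in D}\Big(G(a)+\sum_{j=1}^2\alpha_j\Big(\frac{a_jR_j^2}2-\log R_j-\frac12\Big)\Big),
\]
where $G(a):=-\frac{1-2\alpha}2\log a_2-\frac\alpha2\int\log\big(a_1a_2-\beta^2(1-\alpha)\lambda\big)\rho_{MP}(d\lambda)$.
\end{theorem}

The formula in \cite[Theorem 2.1]{GT} exceeds that of Theorem \ref{th:HM} by $\alpha(1-\alpha)\beta R^2/2$, which is the contribution of the diagonal terms absent from $H^{HM}$. The proofs below work with either convention.

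We use one notation for both machines, with $Q:=-\beta H$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c}
 & z & J & Q(z) & q(z) & \tau(s)\\ \hline
\text{HM} & x & \beta\frac{N_2}N(W-\diag W) & \frac12\langle x,Jx\rangle & \frac1{2N}\|x\|^2 & s\\
\text{RBM} & (x,y) & \beta\,\Xi/\sqrt N & \langle x,Jy\rangle & \frac1{2N}(\|x\|^2,\|y\|^2) & 2\sqrt{s_1s_2}
\end{array}
\]
Here $s\in[0,\infty)^k$. We put $|s|:=\sum_js_j$ and $\one:=(1,\dots,1)$, and we compare vectors componentwise. Throughout, $N$ is large and $C$ denotes constants independent of $N$.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues (HM) or the singular values (RBM) of $J$. By {\bf P2)} and {\bf P3)}, $\|J\|\le C$ and $\mu_1\to c>0$. Moreover
\begin{equation}\label{eq:top}
Q(z)\le N\mu_1\tau(q(z)).
\end{equation}

Let $E_s$ be the uniform average over $\{z:q(z)=s\}$, a sphere or a product of two spheres, and set
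\[
f_N(s):=\frac1N\log E_s\,e^{Q}.
\]
Under $E_s$ the variable $Q$ has the law of $N\tau(s)X$, where $X$ does not depend on $s$, $X\le\mu_1$ and $|X|\le C$. Hence
\begin{equation}\label{eq:lip}
f_N(0)=0,\qquad f_N\le\mu_1\tau,\qquad |f_N(s)-f_N(t)|\le C|\tau(s)-\tau(t)|.
\end{equation}

Let $m$ denote Lebesgue measure divided by $\sqrt{2\pi}$ for each coordinate, and put
\[
v_N(s):=\prod_{j\le k}\frac{(Ns_j)^{N_j/2-1}}{\Gamma(N_j/2)},\qquad
S(s):=\sum_{j\le k}\frac{\alpha_j}2\log\frac{2es_j}{\alpha_j}.
\]
In polar coordinates, the image of $m$ under $q$ is $N^kv_N(s)\,ds$. By Stirling's formula, $v_N^{1/N}\to e^S$ locally uniformly on $[0,\infty)^k$, and $v_N(s)^{1/N}\le C(1+|s|)$.

We first record Laplace's method in the form we need.

\begin{lemma}\label{lem:laplace}
Let $\psi_N:[0,\infty)^k\to\R$ be continuous and converge locally uniformly to $\psi$. Suppose that $\psi_N(s)\le C-\delta|s|$ for some $\delta>0$. Then
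\[
\frac1N\log\int e^{N\psi_N(q(z))}m(dz)\longrightarrow\sup_{s>0}\big(\psi(s)+S(s)\big).
\]
\end{lemma}

\begin{proof}
The integral equals $N^k\int p_N^N\,ds$ with $p_N:=e^{\psi_N}v_N^{1/N}$. These functions converge to $e^{\psi+S}$ locally uniformly, and in fact uniformly, because $p_N(s)\le Ce^{-\delta|s|/2}$. For every ball $B\subset(0,\infty)^k$,
\[
\operatorname{vol}(B)\,(\inf_Bp_N)^N\le\int p_N^N\,ds\le(\sup p_N)^{N-1}\int p_N\,ds\le C(\sup p_N)^{N-1}.
\]
Take $N$-th roots, let $N\to\infty$, and shrink $B$ to a maximum point of $e^{\psi+S}$.
\end{proof}

The main step uses two classical facts.
\begin{itemize}
\item[--] \emph{Archimedes' theorem.} If $x$ is uniform on a centred sphere in $\R^n$, $n\ge3$, then $(x_3,\dots,x_n)$ is uniform on the ball of the same radius in $\R^{n-2}$. The direction of $(x_1,x_2)$ is uniform and independent of it.
\item[--] \emph{Pr\'ekopa's theorem} \cite{Pre}. If $\Phi:\R^k\times\R^d\to[-\infty,\infty)$ is concave, then so is $s\mapsto\log\int e^{\Phi(s,w)}dw$.
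\end{itemize}

\begin{lemma}\label{lem:concave}
Suppose that $f_N\to f$ along a subsequence. Then $F:=f+S$ is concave on $(0,\infty)^k$, and
\begin{equation}\label{eq:mono}
F(s+t)\ge F(s)+c\,\tau(t)\qquad\text{for all }s>0,\ t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Rotate each layer so that $Q=\frac12\sum_i\mu_ix_i^2$ (HM) or $Q=\sum_i\mu_ix_iy_i$ (RBM). Let $w$ be what remains of $z$ when the first two coordinates of each layer are deleted. We define $Q(w)$ and $q(w)$ by setting those coordinates to zero.

Fix $s>0$. By Archimedes' theorem, under $E_s$ the vector $w$ is uniform on $\{q(w)\le s\}$. This is a ball or a product of two balls, and its $m$-volume is $v_N(s)$. Given $w$, the deleted pair of layer $j$ has a fixed length and an independent uniform angle $\varphi_j$. Thus
\[
Q(z)=Q(w)+N\tau(s-q(w))\,Y,\qquad Y:=\mu_1\cos\varphi_1\cos\varphi_k+\mu_2\sin\varphi_1\sin\varphi_k .
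\]
We always have $Y\le\mu_1$. On the event $\max_j|\varphi_j|\le1/N$, of probability $(\pi N)^{-k}$, we have $Y\ge\mu_1-C/N$. So replacing $Y$ by $\mu_1$ changes $\log E_se^Q$ by $O(\log N)$. Along the subsequence this gives
\begin{equation}\label{eq:ball}
F(s)=\lim_N\frac1N\log\int_{q(w)\le s}e^{\Phi(s,w)}m(dw),\qquad
\Phi(s,w):=Q(w)+N\mu_1\tau(s-q(w)).
\end{equation}

Now $\mu_1\tau$ is an infimum of linear functions: $\mu_1\tau(s)=\inf_{a\in L}a\cdot s$, with $L=\{\mu_1\}$ for the HM and $L=\{(\mu_1u,\mu_1/u):u>0\}$ for the RBM. Therefore
\[
\Phi(s,w)=\inf_{a\in L}\Big(Na\cdot s-\big[Na\cdot q(w)-Q(w)\big]\Big).
\]
The square bracket is a quadratic form in $w$. It is non-negative by \eqref{eq:top}, hence convex. So $\Phi$ is jointly concave on the convex set $\{(s,w):q(w)\le s\}$. Extend it by $-\infty$ outside this set. By Pr\'ekopa's theorem and \eqref{eq:ball}, $F$ is a limit of concave functions.

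Finally, when $s$ is replaced by $s+t$, the domain of integration in \eqref{eq:ball} grows, and the last display shows that $\Phi$ increases by at least $N\mu_1\tau(t)$. This gives \eqref{eq:mono}.
\end{proof}

For $g:(0,\infty)^k\to\R$ write $g^*(a):=\sup_{t>0}(g(t)-a\cdot t)$, so that $g(s)\le a\cdot s+g^*(a)$ for all $a$ and $s$. A vector $a$ is a \emph{supergradient} of $g$ at $s$ if the supremum is attained at $t=s$. A concave function has one at every point. If $a$ is a supergradient at $s$ and $\e>0$, then $g^*(a+\e\one)\le g^*(a)$ gives
\begin{equation}\label{eq:dual}
(a+\e\one)\cdot s+g^*(a+\e\one)\le g(s)+\e|s|.
\end{equation}

\begin{proof}[Proof of Theorems \ref{th:HM} and \ref{th:RBM}]
By \eqref{eq:lip} and the Arzel\`a--Ascoli theorem, every subsequence of $(f_N)$ has a further subsequence converging locally uniformly on $[0,\infty)^k$. Let $f$ be such a limit and $F:=f+S$.

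Let $a\in D$. There is $\delta>0$ such that $\mu_1\tau(s)\le a\cdot s-\delta|s|$ for all $s$ and all large $N$. Averaging over spheres and computing the Gaussian integral, we get
\[
\int e^{N(f_N(q(z))-a\cdot q(z))}m(dz)=\int e^{Q(z)-Na\cdot q(z)}m(dz)=
\begin{cases}
\det(a-J)^{-1/2}&\text{(HM)},\\
a_2^{(N_1-N_2)/2}\det(a_1a_2-JJ^T)^{-1/2}&\text{(RBM)}.
\end{cases}
\]
Take $\frac1N\log$ of both ends. The left side tends to $F^*(a)$ by Lemma \ref{lem:laplace}. The right side tends to $G(a)$ by {\bf P1)}--{\bf P3)}, as the eigenvalues of the matrix in the determinant stay in a compact subset of $(0,\infty)$. Hence $F^*=G$ on $D$.

By Lemma \ref{lem:concave}, $F$ has a supergradient $a$ at any given $s>0$, and $a\cdot t\ge F(s+t)-F(s)\ge c\,\tau(t)$ for all $t\ge0$. This says that $a\ge c$ (HM), or that $a\ge0$ and $a_1a_2\ge c^2$ (RBM). In both cases $a+\e\one\in D$ for every $\e>0$, and \eqref{eq:dual} yields
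\begin{equation}\label{eq:F}
F(s)=\inf_{a\in D}\big(a\cdot s+G(a)\big).
\end{equation}
The right side depends neither on the subsequence nor on the realisation. So the whole sequence $f_N$ converges locally uniformly to $f=F-S$.

The spherical prior of radii $R_j$ corresponds to the point $(N_jR_j^2/2N)_{j\le k}$. Its free energy is therefore $f(s)$ with $s_j=\alpha_jR_j^2/2$. At this point $S(s)=\sum_j\alpha_j(\log R_j+\frac12)$, and \eqref{eq:F} becomes the two stated formulas.
\end{proof}

\section{Legendre equivalences of priors}\label{sec:leg}

We keep the functions $f$ and $F$ of the previous section. The inverse transforms are governed by the following elementary fact.

\begin{lemma}\label{lem:inv}
Let $g:(0,\infty)^k\to\R$ and $s>0$. Then
\begin{equation}\label{eq:inv}
g(s)=\inf_{a>0}\big(a\cdot s+g^*(a)\big)
\end{equation}
if and only if $g$ has a supergradient $a\ge0$ at $s$.
\end{lemma}

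\begin{proof}
Sufficiency is \eqref{eq:dual}. Conversely, assume \eqref{eq:inv} and take a minimising sequence $a^{(n)}$. For every $t>0$ we have $g(t)+a^{(n)}\cdot(s-t)\le g(s)+o(1)$. The choice $t=s/2$ shows that the sequence is bounded, and any limit point is a non-negative supergradient.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We use the variables $s_j=\alpha_jR_j^2/2$ and $a_j=1/\theta_j$. In these variables the spherical free energy is $f(s)$, and
\begin{equation}\label{eq:dict}
\sum_j\alpha_jI_{\theta_j}(R_j)=a\cdot s-S(s)+\frac12\sum_j\alpha_j\log\theta_j .
\end{equation}

We begin with i) and iii). The regularised prior is
\[
\prod_{j\le k}\theta_j^{-N_j/2}\;e^{-N(a\cdot q(z)+U_N(q(z)))}\,m(dz),\qquad
U_N(s):=\kappa_N\,r\Big(\big(\sqrt{2Ns_j/N_j}\big)_{j\le k}\Big),
\]
with $\kappa_N=N_1/N$ for the HM and $\kappa_N=\sqrt{N_1N_2}/N$ for the RBM. The functions $U_N$ converge locally uniformly to $U(s)=\alpha r(R)$, respectively to $U(s)=\sqrt{\alpha(1-\alpha)}\,r(R)$. By the growth of $r$, for every $M$ we have $U_N(s)\ge M|s|-C_M$, whereas $f_N(s)\le C|s|$. Averaging over spheres replaces $e^{Q(z)}$ by $e^{Nf_N(q(z))}$, and Lemma \ref{lem:laplace} applies to $\psi_N(s)=f_N(s)-a\cdot s-U_N(s)$. So the free energy exists and equals
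\begin{equation}\label{eq:direct}
g^*(a)-\frac12\sum_j\alpha_j\log\theta_j,\qquad g:=F-U.
\end{equation}
By \eqref{eq:dict}, this is \eqref{eq:1} and \eqref{eq:3}.

By \eqref{eq:dict} and \eqref{eq:direct}, the formulas \eqref{eq:1d} and \eqref{eq:3d} both read \eqref{eq:inv}. Also, $R$ is selected exactly when $g$ has a supergradient $a\ge0$ at $s$. Lemma \ref{lem:inv} now gives the stated criterion.

If $R$ is selected, then $g(t)\le g(s)+a\cdot(t-s)\le g(s)$ for all $0<t\le s$. But $g(s)\to-\infty$ as $|s|\to\infty$, because $U$ is superlinear. Taking $t=\one$ rules out every $s\ge\one$ with $|s|$ large, which proves the last sentence of the theorem.

For ii), fix $R_2$ and apply Lemma \ref{lem:laplace} to the first layer alone, with
\[
\psi_N(s_1)=f_N\big(s_1,N_2R_2^2/2N\big)-as_1\le C\sqrt{s_1}-as_1 .
\]
We get $A_{\sigma,\gamma}(\theta,R_2)=g^*(a)-\frac\alpha2\log\theta$, where now $g(s_1):=f(s_1,s_2)+\frac\alpha2\log(2es_1/\alpha)$. By the one-layer case of \eqref{eq:dict} this is \eqref{eq:2}, and \eqref{eq:2d} reads \eqref{eq:inv}. The function $g$ differs from $F(\cdot,s_2)$ by a constant, so it is concave and non-decreasing by Lemma \ref{lem:concave}. It thus has a non-negative supergradient at every point, and Lemma \ref{lem:inv} gives \eqref{eq:2d} for all $R_1$.
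\end{proof}

Although \eqref{eq:1d} and \eqref{eq:3d} fail at large radii, the regularised models still determine the spherical ones everywhere. We close with two ways of recovering them. Let $g=F-U$ as in \eqref{eq:direct}, and let $B(R,\beta)$ denote the right side of \eqref{eq:1d} or of \eqref{eq:3d}.

\begin{proposition}\label{prop:all}
Let $R>0$ be arbitrary and $s_j=\alpha_jR_j^2/2$.
\begin{itemize}
\item[a)] For every admissible $r$, the spherical free energy at $(R,\beta)$ equals $\lim_{\e\to0}B(\e R,\beta/\e^2)$.
\item[b)] If $r$ is a convex function of the squared radii, then the inverse formula holds once the inverse variances may be any real numbers: $g(s)=\min_{a\in\R^k}(a\cdot s+g^*(a))$. Here $g^*(a)$ is the free energy of the unnormalised prior $e^{-N(a\cdot q+U_N(q))}m$.
\end{itemize}
\end{proposition}

Part b) covers the quartic regularisers $r(R)=\beta R^4/4-\lambda R^2/2$ given as examples in \cite{GT}.

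\begin{proof}
a) At inverse temperature $\beta/\e^2$ the function $f$ becomes $f(\cdot/\e^2)$, and $S(\e^2t)-S(t)$ is constant in $t$. Rescaling $t$ and $a$ in \eqref{eq:direct}, we find
\[
B(\e R,\beta/\e^2)=\inf_{a>0}\sup_{t>0}\big(F(t)-a\cdot(t-s)-U(\e^2t)+U(\e^2s)\big)-S(s).
\]
The choice $t=s$ shows that this is at least $f(s)$. For $a\in D$ we have $F(t)-a\cdot t\to-\infty$ as $|t|\to\infty$, while $U$ is bounded below and continuous at $0$. So the supremum tends to $a\cdot s+G(a)$ as $\e\to0$, and \eqref{eq:F} gives the matching upper bound.

b) By Lemma \ref{lem:concave}, $g$ is concave, so it has a supergradient in $\R^k$ at $s$. The application of Lemma \ref{lem:laplace} that led to \eqref{eq:direct} did not use the sign of $a$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} A. Auffinger, W.-K. Chen, \emph{Free energy and complexity of spherical bipartite models}, J. Stat. Phys. 157 (2014), 40--59.

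\bibitem{BS} Z. Bai, J. W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, 2nd ed., Springer, 2010.

\bibitem{BL} J. Baik, J. O. Lee, \emph{Free energy of bipartite spherical Sherrington--Kirkpatrick model}, Ann. Inst. H. Poincar\'e Probab. Statist. 56 (2020); arXiv:1711.06364.

\bibitem{BG} F. Benaych-Georges, \emph{Rectangular R-transform as the limit of rectangular spherical integrals}, J. Theoret. Probab. 24 (2011); arXiv:0909.0178.

\bibitem{BT} A. Ben-Tal, M. Teboulle, \emph{Hidden convexity in some nonconvex quadratically constrained quadratic programming}, Math. Program. 72 (1996), 51--63.

\bibitem{BK} T. H. Berlin, M. Kac, \emph{The spherical model of a ferromagnet}, Phys. Rev. 86 (1952), 821--835.

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{CE} A. Y. Chen, A. El Alaoui, \emph{How abundant are good interpolators?}, arXiv:2606.06469.

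\bibitem{CM} H.-B. Chen, J.-C. Mourrat, \emph{Free energy of non-convex multi-species spherical spin glasses}, arXiv:2609.32710.

\bibitem{EHT} R. S. Ellis, K. Haven, B. Turkington, \emph{Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles}, J. Stat. Phys. 101 (2000), 999--1064.

\bibitem{GT15} G. Genovese, D. Tantari, \emph{Legendre duality of spherical and Gaussian spin glasses}, Math. Phys. Anal. Geom. 18 (2015), 10.

\bibitem{GT} G. Genovese, D. Tantari, \emph{Legendre equivalences of spherical Boltzmann machines}, J. Phys. A 53 (2020), 094001; arXiv:1910.14559. Statements are quoted from the arXiv version.

\bibitem{GM} A. Guionnet, M. Ma\"ida, \emph{A Fourier view on the R-transform and related asymptotics of spherical integrals}, J. Funct. Anal. 222 (2005), 435--490.

\bibitem{HK} N. Ho-Nguyen, F. K{\i}l{\i}n\c{c}-Karzan, \emph{A second-order cone based approach for solving the trust-region subproblem and its variants}, SIAM J. Optim. 27 (2017); arXiv:1603.03366.

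\bibitem{KTJ} J. M. Kosterlitz, D. J. Thouless, R. C. Jones, \emph{Spherical model of a spin-glass}, Phys. Rev. Lett. 36 (1976), 1217--1220.

\bibitem{Pre} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\end{thebibliography}

\end{document}
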